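# On the Chvátal Rank of Polytopes of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polytope in $[0,1]^n$ without integral points has Chvátal rank at most $n$. We show that this is a special case of a bound in terms of the diameter alone. For every real $p\ge2$, a polytope in $\mathbb R^n$ without integral points and with $l_p$-diameter at most $D$ has rank at most $\lfloor D^p\rfloor+1$. For every $D$, this value is attained in a suitable dimension. For $1\le p<2$, no bound $O(D^p)$ holds. If a polytope of Euclidean diameter $D$ has at least two integral points, then $O(D^2\log(2D/\varepsilon))$ iterations bring it within distance $\varepsilon\le1$ of its integer hull in the maximum norm. In the Euclidean norm, $O(D^2\log n)$ further iterations suffice, and the logarithmic dependence on $n$ cannot be avoided.

**Keywords**

Chvátal rank, cutting plane, diameter, lattice-free polytope, integer hull

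## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a polytope and $P_I$ the convex hull of its integral points. If $c\in\mathbb Z^n$ and $cx\le\delta$ holds on $P$, then the *cutting plane* $cx\le\lfloor\delta\rfloor$ holds on $P_I$. Adding all cutting planes gives the *elementary closure* $P'$, and $t$ iterations of this operation give $P^{(t)}$. Chvátal [Chv73] proved that $P^{(t)}=P_I$ for some $t$. The least such $t$ is the *Chvátal rank* of $P$.

For $P\subseteq[0,1]^n$, Bockmayr and Eisenbrand [BE97] bounded the rank by $n$ if $P_I=\emptyset$, and by $O(n^3\log n)$ in general; see also [BEHS99]. The general bound was lowered to $O(n^2\log n)$ by Eisenbrand and Schulz [ES03] and to $O(n^2)$ by Del Pia [Del26], which matches the lower bound of Rothvoß and Sanità [RS17]. Bounds in the cube that use other parameters than $n$ appear in [CL18, BFHW18] and [EFRW26, Sect. 3]. For arbitrary rational polyhedra without integral points, the general bound known to us is $n^{O(n)}$, due to Cook, Coullard and Turán [CCT87]; see also [ER25].

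The geometric estimates of [BE97, Lemmas 14 and 15] are stated in terms of the diameter of $P$, which is then replaced by $\sqrt n$. This suggests a question that does not seem to have been studied: does the diameter alone control the number of iterations, in any dimension and also outside the cube?

For polytopes without integral points we give an exact answer. If $p\ge2$, the largest rank of such a polytope with $l_p$-diameter at most $D$, over all dimensions, is
$$\lfloor D^p\rfloor+1 .$$
The case $p=2$ contains the bound $n$ of [BE97]. It is also a threshold, because for $1\le p<2$ the rank can exceed $D^p$ by a power of $D$.

Now suppose that $P$ and $P_I$ have Euclidean diameters $D$ and $\Delta\ge1$. We show that an inequality for $P_I$ with integral normal $c\neq0$ becomes valid within $D^2+15\Delta^2\log_2(4\Delta\|c\|)$ iterations. Moreover, the closures approach $P_I$ in the maximum norm at a geometric rate that does not depend on $n$. In the Euclidean norm, the convergence can be delayed by order $\Delta^2\log n$ iterations when $n$ is large compared with $\Delta$, but not by more.

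Sect. 2 fixes the notation. Sect. 3 introduces a rounded version of the diameter and shows that each iteration lowers it by a fixed amount, unless it is realized by two integral points. This gives the exact bound. In Sect. 4 we combine the same lemma with the doubling of normal vectors from [BE97, BEHS99, ES03] to treat nonempty integer hulls. Sect. 5 constructs the examples for $p<2$.

## 2 Preliminaries

We write $cx$ for the scalar product, $\|\cdot\|_p$ for the $l_p$-norm, and $\|\cdot\|$ for $\|\cdot\|_2$. The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1_T$ is the incidence vector of a set $T$. The vector $[w]$ arises from $w\in\mathbb R^n$ by rounding each component towards $0$.

Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex. We put
$$D_p(K)=\max_{x,y\in K}\|x-y\|_p,\qquad h_K(c)=\max_{x\in K}cx,\qquad H_K(c)=\lfloor h_K(c)\rfloor .$$
The elementary closure is $K'=\{x\in K\mid cx\le H_K(c)\text{ for all }c\in\mathbb Z^n\}$, and $\emptyset'=\emptyset$. It is compact and convex and contains $K\cap\mathbb Z^n$. If $K\subseteq L$, then $K'\subseteq L'$. Polytopes are assumed to be nonempty, but need not be rational.

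Since $H_K(c)$ is an integer, the definition can be restated as follows.

**1. Lemma** *A point $x\in K$ lies in $K'$ if and only if $\lceil cx\rceil\le H_K(c)$ for all $c\in\mathbb Z^n$. Equivalently, for each $c\in\mathbb Z^n$ some $y\in K$ satisfies $cy\ge\lceil cx\rceil$.*

We use the following example of Chvátal, Cook and Hartmann ([CCH89, Lemma 7.2]; see [BE97, Lemma 7 and Proposition 8]).

**2. Lemma** *Let $C_r$ be the convex hull of the midpoints of the edges of $[0,1]^r$. Then $C_r$ has no integral point, and $C_r^{(r-1)}\ne\emptyset$.*

The *volume* of $i$ linearly independent vectors is the $i$-dimensional volume of the parallelepiped that they span. By *Hadamard's inequality*, it is at most the product of their lengths. By *Minkowski's theorem*, it is at least $(\lambda/\sqrt i)^i$ if they belong to a lattice whose nonzero vectors have length at least $\lambda$.

## 3 Polytopes without integral points

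Fix a real number $p\ge2$.

**3. Definition** *For $m\in\mathbb Z$ and $z\in\mathbb Z^n$ let*
$$f(m)=\frac{|m|(|m|+1)}2-\frac{|m|}p,\qquad F(z)=\sum_{i=1}^nf(z_i).$$
*For a nonempty compact convex set $K$ and $a\in\mathbb Z^n$ let*
$$\Phi_a(K)=\max_{z\in\mathbb Z^n}\big(H_K(a+z)+H_K(-z)-F(z)\big).$$

The maximum exists because $F(z)\ge\|z\|^2/2$, with equality for $p=2$. If $p=2$ and $a=0$, then dropping the floors and admitting real $z$ would give exactly $D_2(K)^2/2$. So $\Phi_0$ is a rounded version of the diameter. The shift $a$ is needed only in Sect. 4. A quadratic measure of progress has also been used to count the convex layers of a grid [DV23].

**4. Lemma** $0\le\Phi_0(K)\le D_p(K)^p/p$.

**Proof:** For the first inequality take $z=0$. For the second, let $q=p/(p-1)\in(1,2]$. For an integer $m\ge1$, concavity gives $m^{q-1}\le1+(q-1)(m-1)$, and hence
$$\frac{m^q}q\le\frac mq+\frac{m(m-1)}p\le\frac mq+\frac{m(m-1)}2=f(m).$$
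Thus $F(z)\ge\|z\|_q^q/q$. Let $x,y\in K$ maximize $zx$ and $-zy$. By Young's inequality,
$$H_K(z)+H_K(-z)\le z(x-y)\le\|x-y\|_p^p/p+F(z).\qquad∎$$

All our upper bounds come from the next lemma.

**5. Lemma** *Let $K'\neq\emptyset$ and $a\in\mathbb Z^n$. Then $\Phi_a(K')\le\Phi_a(K)-1/p$, or there are integral points $x,y\in K$ with*
$$\Phi_a(K')=ax+\|x-y\|^2-F(x-y).$$

**Proof:** Suppose that $\Phi_a(K)<\Phi_a(K')+1/p$. Let $z$ attain the maximum in $\Phi_a(K')$, and let $x,y\in K'$ maximize $(a+z)x$ and $-zy$ over $K'$. Then
$$\Phi_a(K')=\lfloor(a+z)x\rfloor+\lfloor-zy\rfloor-F(z).$$
Since $x,y\in K'$, Lemma 1 shows that every $e\in\mathbb Z^n$ satisfies
$$\lceil(a+z+e)x\rceil+\lceil-(z+e)y\rceil-F(z+e)\le\Phi_a(K)<\Phi_a(K')+1/p.\tag{1}$$

With $e=0$ we see that $(a+z)x$ and $zy$ are integers, because $1/p<1$. So these two numbers can be cancelled in (1). Taking $e=\sigma e_i$ with $\sigma=\pm1$, and using that $f$ is even, we obtain
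$$\lceil\sigma x_i\rceil+\lceil-\sigma y_i\rceil<f(\sigma z_i+1)-f(\sigma z_i)+1/p .$$
The difference $f(m+1)-f(m)$ equals $m+1-1/p$ for $m\ge0$, and $m+1/p$ for $m<0$. As $p\ge2$, the right-hand side is at most $\sigma z_i+1$ in both cases. The left-hand side is an integer, so
$$\lceil\sigma x_i\rceil+\lceil-\sigma y_i\rceil\le\sigma z_i\qquad(\sigma=\pm1).\tag{2}$$
The sum of these two inequalities is
$$(\lceil x_i\rceil-\lfloor x_i\rfloor)+(\lceil y_i\rceil-\lfloor y_i\rfloor)\le0 .$$
This holds for all $i$, so $x$ and $y$ are integral. Now (2) says that $z=x-y$, and the formula for $\Phi_a(K')$ follows. ∎

**6. Theorem** *Let $p\ge2$, and let $P\subseteq\mathbb R^n$ be a polytope, or any nonempty compact convex set, with $P\cap\mathbb Z^n=\emptyset$. Then the Chvátal rank of $P$ is at most $\lfloor D_p(P)^p\rfloor+1$.*

**Proof:** Suppose that $P^{(t)}\ne\emptyset$. The second alternative of Lemma 5 cannot occur for a subset of $P$. With Lemma 4 we get
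$$0\le\Phi_0(P^{(t)})\le\Phi_0(P)-t/p\le(D_p(P)^p-t)/p .$$
Hence $t\le\lfloor D_p(P)^p\rfloor$. ∎

For a positive integer $u$, a polytope $P\subseteq[0,u]^n$ without integral points has $D_2(P)^2<nu^2$. Its rank is therefore at most $nu^2$. The case $u=1$ is [BE97, Corollary 6].

**7. Proposition** *For all $p\ge2$ and $D\ge0$ there is a rational polytope without integral points that has $l_p$-diameter at most $D$ and Chvátal rank $\lfloor D^p\rfloor+1$.*

**Proof:** Let $r=\lfloor D^p\rfloor+1$, and let $x,y$ be vertices of $C_r$. If they have their component $1/2$ in the same position, then $\|x-y\|_p^p\le r-1$. Otherwise $\|x-y\|_p^p\le r-2+2\cdot2^{-p}\le r-1$. So $D_p(C_r)\le D$, and the rank is $r$ by Lemma 2 and Theorem 6. ∎

## 4 Polytopes with nonempty integer hull

In this section $p=2$ and $P\subseteq\mathbb R^n$ is a polytope with $P_I\ne\emptyset$. We put $D=D_2(P)$, $\Delta=D_2(P_I)$ and $k=\Delta^2$, which is an integer. We write $h_I$ for $h_{P_I}$. The *gap* of $c$ after $t$ iterations is
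$$g_t(c)=h_{P^{(t)}}(c)-h_I(c).$$
It is nonnegative and nonincreasing in $t$.

### 4.1 Upper bounds

In the second alternative of Lemma 5, applied to a closure $K$ of $P$, we have $\Phi_a(K')=ax+\|x-y\|^2/2\le h_I(a)+k/2$. By induction on $s$,
$$\Phi_a(P^{(t+s)})\le\max\{\Phi_a(P^{(t)})-s/2,\ h_I(a)+k/2\}.\tag{3}$$
The number $2\Phi_0(P)$ is an integer and at most $D^2$. It follows that
$$\Phi_0(P^{(t)})\le k/2\qquad\text{for all }t\ge t_0:=\lfloor D^2\rfloor-k.\tag{4}$$

If $k=0$, then (4) gives $H_K(e_i)+H_K(-e_i)\le0$ for $K=P^{(t_0)}$ and all $i$, so $K'$ is a single point. Thus the bound $\lfloor D^2\rfloor+1$ also holds for polytopes with exactly one integral point. From now on let $k\ge1$.

**8. Lemma** *Let $t\ge t_0$ and $a\in\mathbb Z^n$, and let $g$ be an integer with $g_t(a)\le g$. Then $g_{t+2g+1}(a)\le k/2$.*

**Proof:** Let $K=P^{(t)}$. We have $h_K(a+z)\le h_I(a)+g+h_K(z)$ for all $z$. Since $h_I(a)+g$ is an integer, the same inequality holds with $H_K$ in place of $h_K$. By (4),
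$$\Phi_a(K)\le h_I(a)+g+\Phi_0(K)\le h_I(a)+g+k/2 .$$
For $L=P^{(t+2g)}$, the choice $z=0$ and (3) give $H_L(a)\le\Phi_a(L)\le h_I(a)+k/2$. Finally, $ax\le H_L(a)$ holds on $L'$. ∎

We now double the length of the normal vectors step by step, splitting a vector into twice its rounded half and a remainder as in [BEHS99, ES03]. Put
$$T_j=\lfloor D^2\rfloor+3k+15kj\qquad(j=0,1,2,\dots).$$

**9. Proposition** *Let $j\ge0$ and $m=4^jk$.*

(a) *Every $c\in\mathbb Z^n$ with $\|c\|^2\le m$ has $g_{T_j}(c)\le k/2$.*

(b) *If $w\in[-1,1]^n$ and $\|w\|_1\le m$, then $w(x-y)\le3k/2$ for all $x\in P^{(T_j)}$ and $y\in P\cap\mathbb Z^n$.*

**Proof:** We first show that (a) implies (b) for the same $j$. The vector $w$ is a convex combination of vectors in $\{0,\pm1\}^n$ with at most $m$ nonzero components, so we may assume that it is one of them. Let $y'\in P\cap\mathbb Z^n$ satisfy $wy'=h_I(w)$. Then $w(x-y')\le k/2$ by (a). Since $y'-y$ is integral, $w(y'-y)\le\|y'-y\|_1\le\|y'-y\|^2\le k$.

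We prove (a) by induction on $j$. Let $\|c\|^2\le k$ and $K=P^{(t_0)}$. By (4), $H_K(c)+H_K(-c)\le k$. As $K$ contains an integral point $y$ with $cy=h_I(c)$, we have $H_K(-c)\ge-h_I(c)$. Hence $g_{t_0+1}(c)\le k$. Lemma 8 gives the case $j=0$, because $t_0+2k+2\le T_0$.

Now assume (a) and (b) for $j$, and let $\|c\|^2\le4m$. The vector $v=[c/2]$ has $\|v\|^2\le m$. The remainder $c-2v\in\{0,\pm1\}^n$ has at most $4m$ nonzero components, so (b) applies to $w=(c-2v)/4$. Choose $y\in P\cap\mathbb Z^n$ with $vy=h_I(v)$. For $x\in P^{(T_j)}$ we obtain
$$cx-h_I(c)\le c(x-y)=2v(x-y)+4w(x-y)\le k+6k .$$
By Lemma 8, the gap of $c$ is at most $k/2$ after $14k+1\le15k$ further iterations. ∎

**10. Theorem** *Let $P\subseteq\mathbb R^n$ be a polytope with at least two integral points. For $0\ne c\in\mathbb Z^n$, the inequality $cx\le h_I(c)$ becomes valid after at most*
$$D^2+15\Delta^2\log_2(4\Delta\|c\|)$$
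*iterations. If $d=\dim P_I$, the Chvátal rank of $P$ is at most $D^2+15\Delta^2\big(2+(d+1)\log_2\Delta\big)$.*

**Proof:** Let $j=\lceil\log_2(\Delta\|c\|)\rceil$. Then $\|kc\|^2\le4^jk$, so Proposition 9(a), applied to $kc$, gives $g_{T_j}(c)\le1/2$. Hence $g_{T_j+1}(c)=0$, and
$$T_j+1\le D^2+19k+15k\log_2(\Delta\|c\|).$$
This proves the first claim.

For the second, it suffices to describe $P_I$ by inequalities with integral normals of length at most $\Delta^d$. Choose $n-d$ unit vectors that span a complement of the direction space of $P_I$. The affine hull of $P_I$ is an intersection of hyperplanes, each parallel to $d$ independent differences of vertices and to all but one of these unit vectors. Each facet of $P_I$ is cut out by a hyperplane parallel to $d-1$ independent differences of its vertices and to all of these unit vectors.

In both cases we have $n-1$ independent integral vectors. Their signed maximal minors form an integral normal whose length is their volume. By Hadamard's inequality, this is at most $\Delta^d$. ∎

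For $P\subseteq[0,1]^n$ the rank bound is $O(n\Delta^2\log(2\Delta))$. This is smaller than the bound $O(n^2)$ of [Del26] if $\Delta^2\log(2\Delta)=o(n)$, and larger by a logarithmic factor if $\Delta$ is of order $\sqrt n$.

For $q\in\{2,\infty\}$, let $d_q(t)$ be the largest $l_q$-distance from a point of $P^{(t)}$ to $P_I$. By separation,
$$d_2(t)=\max_{\|u\|\le1}g_t(u),\qquad d_\infty(t)=\max_{\|u\|_1\le1}g_t(u).$$
In particular, $d_2(t)$ bounds every $c$-height of $P^{(t)}$ in the sense of [BE97, Definition 12].

**11. Theorem** *Let $P\subseteq\mathbb R^n$ be a polytope with at least two integral points, and let $0<\varepsilon\le\Delta$. Then*
$$\begin{aligned}d_\infty(t)&\le\varepsilon\quad\text{for }t\ge D^2+15\Delta^2\log_2(8\Delta/\varepsilon),\\ d_2(t)&\le\varepsilon\quad\text{for }t\ge D^2+15\Delta^2\log_2\big(8\max\{\Delta/\varepsilon,\ \sqrt n/\Delta\}\big).\end{aligned}$$

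**Proof:** Put $\rho=\Delta/\varepsilon$ in the first case and $\rho=\max\{\Delta/\varepsilon,\sqrt n/\Delta\}$ in the second. Let $j=\lceil\log_2(2\rho)\rceil$ and $m=4^jk$. Then $t\ge T_j$.

Take $u$ with $\|u\|_1\le1$ in the first case and $\|u\|\le1$ in the second. Write $\sqrt m\,u=c+w$ with $c=[\sqrt m\,u]$. Then $\|c\|^2\le m$ and $w\in[-1,1]^n$. Moreover, $\|w\|_1\le\sqrt m\le m$ in the first case, and $\|w\|_1\le n\le m$ in the second. Choose $y\in P\cap\mathbb Z^n$ with $cy=h_I(c)$. For $x\in P^{(t)}$, Proposition 9 gives
$$\sqrt m\,u(x-y)=c(x-y)+w(x-y)\le2k .$$
Therefore $g_t(u)\le2k/\sqrt m=2^{1-j}\Delta\le\varepsilon$. ∎

### 4.2 A logarithmic lower bound in the dimension

The second estimate of Theorem 11 is the only one in Sect. 4.1 that depends on $n$. We show that this dependence is necessary, even in the 0/1 cube and for a fixed accuracy. The proof follows points along rays, as in [CCH89, RS17]. It uses two families of points, where the first protects the second from cutting planes with small support.

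**12. Proposition** *Let $r\ge1$ and $s\ge2$ be integers, and let $n=rs^6$. There is a rational polytope $P\subseteq[0,1]^n$ with $P_I=\{x\in[0,1]^n\mid\sum_ix_i\le r\}$ and $D=\Delta=\sqrt{2r}$ such that*
$$d_2(t)>D/4\quad\text{and}\quad d_\infty(t)>s^{-3}/4\qquad\text{for all }t\le r\ln s=\frac{D^2}{12}\ln\frac{2n}{D^2}.$$

**Proof:** Let $m=rs^4$. Let $P$ be the convex hull of the points $\mathbf 1_T$ with $|T|\le r$, the points $s^{-2}\mathbf 1_T$ with $|T|\le m$, and all points $s^{-3}\mathbf 1_T$. These points are nonnegative and have length at most $\sqrt r$. This gives the claims about $P_I$, $D$ and $\Delta$.

Put $a_t=s^{-2}(1+1/r)^{-t}$ and $b_t=s^{-3}-t/m$. For $t\le r\ln s$ we have
$$a_t\ge s^{-3}\ge b_t\ge s^{-3}/2 .$$
We show by induction that, in this range, $P^{(t)}$ contains $a_t\mathbf 1_T$ for $|T|\le m$ and $b_t\mathbf 1_T$ for all $T$. This is clear for $t=0$.

Let $x=\xi\mathbf 1_T$ be one of the points claimed for $t+1$. It lies in $P^{(t)}$, by induction and because $0\in P^{(t)}$. Given $c\in\mathbb Z^n$, let $U=\{i\in T\mid c_i>0\}$ and $\mu=\sum_{i\in U}c_i$. Then $\mu\ge|U|$ and $cx\le\xi\mu$. By Lemma 1, it suffices to find $y\in P^{(t)}$ with $cy\ge\lceil\xi\mu\rceil$.

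Case 1: $\xi\mu\le r$. Then $\lceil\xi\mu\rceil\le\min\{r,\mu\}\le h_I(c)$, so a point of $P_I$ will do.

Case 2: $\xi\mu>r$ and $|U|\le m$. Take $y=a_t\mathbf 1_U$. Since $\xi\le a_{t+1}$, we have $cy\ge(1+1/r)\xi\mu\ge\xi\mu+1$.

Case 3: $|U|>m$. Then $\xi=b_{t+1}$, and $y=b_t\mathbf 1_U$ has $cy=\xi\mu+\mu/m\ge\xi\mu+1$.

This completes the induction. The gap of the all-ones vector after $t\le r\ln s$ iterations is therefore at least $nb_t-r\ge\frac38ns^{-3}$. Dividing by $\sqrt n$ and by $n$ gives $d_2(t)\ge\frac38\sqrt r>D/4$ and $d_\infty(t)\ge\frac38s^{-3}$. ∎

For these polytopes, the Euclidean estimate of Theorem 11 with $\varepsilon=D/4$ is sharp up to a constant factor. If $s\ge D$, the same is true of the maximum norm estimate with $\varepsilon=s^{-3}/4$, and of the first bound of Theorem 10 for the all-ones vector.

## 5 The case $p<2$

We now show that Theorem 6 fails for every $p<2$. First we prove that the center of an ellipsoid of lattice width $w$ and sufficiently large dimension survives almost $w^2$ iterations. Then we construct such an ellipsoid without integral points in a space of dimension $O(w)$.

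A *lattice flat* is the affine hull $A$ of a nonempty subset of $\mathbb Z^n$. Let $V$ be its direction space. The restrictions to $V$ of the linear forms $c\in\mathbb Z^n$ make up the dual lattice $L_A$ of $V\cap\mathbb Z^n$. By an *ellipsoid* we mean a set
$$E=\{x\in A\mid |x-x_0|\le1\},$$
where $A$ is a lattice flat, $x_0\in A$, and $|\cdot|$ is a norm on $V$ that comes from a scalar product. We measure $L_A$ in the dual norm, so that $|c|=\max_{x\in E}c(x-x_0)$.

**13. Definition** *Let $\delta_i(E)$ be the least volume of $i$ linearly independent vectors of $L_A$, and let $\tau(E)=\sup\{t\mid x_0\in E^{(t)}\}$. The ellipsoid $E$ is* $(w,\ell)$-wide *if $\dim E\ge\ell$ and*
$$\delta_i(E)\ge2w^{i-1}\qquad(i=1,\dots,\ell).$$
*A number $\alpha\ge0$ is* admissible *if there are $\ell\ge1$ and $\gamma>0$ such that $\tau(E)\ge\gamma w^\alpha$ for all $w>0$ and all $(w,\ell)$-wide ellipsoids $E$, in all dimensions.*

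A $(w,\ell)$-wide ellipsoid has $\tau(E)\ge1$ by Lemma 1. Indeed, if $c\in\mathbb Z^n$ is constant on $A$, then $cx_0$ is an integer, and otherwise some $y\in E$ has $cy\ge cx_0+2$. Consequently $0$ is admissible, and admissibility has to be checked only for large $w$.

**14. Lemma** *Let $\alpha\le2$ be admissible with constants $\ell$ and $\gamma$. Let $u\ge8$ and $v>0$. If $\dim E\ge\ell$ and $\delta_i(E)\ge uv^{i-1}$ for $i=1,\dots,\ell$, then*
$$\tau(E)\ge\frac\gamma{64}\,u^{1-\alpha/2}v^\alpha .$$

**Proof:** Lengths and orthogonality refer to the norm of $E$. Let $N=\lfloor u/8\rfloor\ge u/16$, and put $B_j=\{x\in A\mid|x-x_0|^2\le j/N\}$ for $j=0,\dots,N$.

For $1\le j\le N$ and $y\in B_{j-1}$, let $E_y\subseteq A$ be the ellipsoid with center $y$ that has semi-axis $1/(4N)$ in the direction $y-x_0$ and semi-axes $1/(4\sqrt N)$ orthogonal to it. If $y=x_0$, the first direction is arbitrary. For $y+z\in E_y$ we have
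$$|y+z-x_0|^2\le\frac{j-1}N+\frac1{2N}+\frac1{16N}\le\frac jN ,$$
so $E_y\subseteq B_j$.

Passing from the dual norm of $E$ to that of $E_y$ multiplies $i$-dimensional volumes by at least the product of the $i$ smallest semi-axes. Thus, for $i\le\ell$,
$$\delta_i(E_y)\ge\frac u{4N}\Big(\frac v{4\sqrt N}\Big)^{i-1}\ge2w^{i-1},\qquad\text{where }w=\frac v{2\sqrt u}.$$
With $s=\lceil\gamma w^\alpha\rceil$ we get $y\in E_y^{(s)}\subseteq B_j^{(s)}$. So $B_{j-1}\subseteq B_j^{(s)}$ for all $j$, and $x_0\in E^{(Ns)}$. The claim follows from $N\ge u/16$ and $2^\alpha\le4$. ∎

**15. Lemma** *Let $\dim E\ge2$ and $\lambda=\delta_1(E)\ge2$. There are ellipsoids $E_-,E_+$ of dimension $\dim E-1$ such that*
$$\tau(E)\ge\min\{\tau(E_-),\tau(E_+)\}\qquad\text{and}\qquad\delta_i(E_\pm)\ge2^{-i}\,\delta_{i+1}(E)/\lambda\quad(1\le i<\dim E).$$

**Proof:** Let $c\in\mathbb Z^n$ restrict to a shortest nonzero vector of $L_A$. This vector is primitive, so $c$ takes every integral value on $A\cap\mathbb Z^n$. Hence
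$$A_-=\{x\in A\mid cx=\lfloor cx_0\rfloor\}\quad\text{and}\quad A_+=\{x\in A\mid cx=\lceil cx_0\rceil\}$$
are lattice flats. In the norm of $E$, their distance from $x_0$ is at most $1/\lambda\le1/2$. Let $y_\pm$ be the orthogonal projection of $x_0$ onto $A_\pm$, and let $E_\pm$ be the ball of radius $1/2$ around $y_\pm$ in $A_\pm$. Then $E_\pm\subseteq E$, and $x_0$ lies on the segment from $y_-$ to $y_+$. This gives the first inequality.

The lattice $L_{A_\pm}$ is the orthogonal projection of $L_A$ along $c$. Lifting $i$ independent vectors of it and adding $c$ gives $i+1$ independent vectors of $L_A$, whose volume is larger by the factor $\lambda$. The factor $2^{-i}$ comes from the radius of $E_\pm$. ∎

**16. Proposition** *Every $\alpha\in[0,2)$ is admissible.*

**Proof:** Let $\alpha<2$ be admissible with constants $\ell$ and $\gamma$, and put $\beta=2-\alpha$ and $\eta=\beta/8$. We show that $\alpha+\beta^2/16$ is admissible. This suffices, since iterating the step from $\alpha=0$ gives a sequence that tends to $2$.

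Let $E$ be $(w,\ell+1)$-wide with $w$ large, and let $\lambda=\delta_1(E)$. The implied constants below depend only on $\alpha$, $\ell$ and $\gamma$.

Case 1: $\lambda\le w^{1-\eta}$. The ellipsoids of Lemma 15 satisfy $\delta_i(E_\pm)\ge w^\eta(w/2)^{i-1}$ for $i\le\ell$. Applying Lemma 14 to them with $u=w^\eta$ and $v=w/2$ gives
$$\tau(E)=\Omega(w^{\alpha+\eta\beta/2})=\Omega(w^{\alpha+\beta^2/16}).$$

Case 2: $\lambda>w^{1-\eta}$. By Minkowski's theorem, Lemma 14 applies to $E$ with $u=v=w^{1-\eta}/\sqrt\ell$. So $\tau(E)=\Omega(w^{(1-\eta)(1+\alpha/2)})$, and the exponent is at least
$$1+\alpha/2-2\eta=\alpha+\beta/4\ge\alpha+\beta^2/16 .\qquad∎$$

The next lemma uses the standard averaging over lattices defined by one congruence. The second block of coordinates keeps the example well conditioned in the standard Euclidean norm.

**17. Lemma** *For all large $n$ there is a hyperplane $A\subseteq\mathbb R^{2n}$ that is a lattice flat and has the following properties in the standard norm. Every nonzero vector of $L_A$ has length at least $1/2$, and some closed ball of radius $n/100$ in $A$ contains no integral point.*

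**Proof:** For $R\ge\sqrt n$, at most $(7R/\sqrt n)^n$ vectors of $\mathbb Z^n$ have length at most $R$. Indeed, the unit cubes centered at them lie in a ball of radius $3R/2$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. By Bertrand's postulate there is a prime $M$ with
$$(7\sqrt n/100)^n<M<(\sqrt n/7)^n .$$

Choose $a\in\{0,\dots,M-1\}^n$ uniformly at random. For $j\not\equiv0\pmod M$, the vector $ja$ is uniform modulo $M$. So the probability that $ja/M$ has distance less than $1$ from $\mathbb Z^n$ is at most $(7/\sqrt n)^n<1/M$. A union bound over the residues $j$ shows that we can fix $a$ with
$$\|c-ja/M\|\ge1\qquad\text{for all }c\in\mathbb Z^n\text{ and all }j\not\equiv0\pmod M.\tag{5}$$
In particular $a\ne0$. Fewer than $M$ vectors $x\in\mathbb Z^n$ have $\|x\|\le n/100$. Hence there is an integer $b$ such that none of them satisfies $ax\equiv b\pmod M$. Put
$$A=\{(x,y)\in\mathbb R^n\times\mathbb R^n\mid ax+M(y_1+\dots+y_n)=b\}.$$
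The coefficients are relatively prime, so $A$ is a lattice flat. By the choice of $b$, the ball of radius $n/100$ in $A$ around $(0,(b/M)e_1)$ has no integral point.

The lattice $L_A$ is the orthogonal projection of $\mathbb Z^{2n}$ along $\nu=(a/M,1,\dots,1)$. Suppose that $\|(c,c')-\theta\nu\|<1/2$ for some $c,c'\in\mathbb Z^n$ and $\theta\in\mathbb R$. All components of $c'$ differ from $\theta$ by less than $1/2$, so they are equal to the same integer $j$, and $\sqrt n\,|j-\theta|<1/2$. Since $\|a/M\|\le\sqrt n$, we get
$$\|c-ja/M\|\le\|c-\theta a/M\|+\sqrt n\,|j-\theta|<1 .$$
By (5), $M$ divides $j$. Then $c-ja/M$ is integral, hence zero. So $(c,c')=j\nu$, and its projection is $0$. ∎

**18. Theorem** *Let $1\le p<2$ and $0<\kappa<4p/(p+2)$. There are rational polytopes $P$ without integral points, with $D_p(P)$ arbitrarily large, whose Chvátal rank exceeds $D_p(P)^\kappa$. In particular, no bound $O(D_p(P)^p+1)$ holds for the rank of all polytopes without integral points.*

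**Proof:** Choose $\alpha$ with $\kappa(1/p+1/2)<\alpha<2$. By Proposition 16 it is admissible, say with constants $\ell$ and $\gamma$. For large $n$, let $B\subseteq A$ be the ball of Lemma 17, and let $E$ be the concentric ball of radius $n/200$ in $A$. Rational points are dense in $A$, so there is a rational polytope $P$ with $E\subseteq P\subseteq B$. It has no integral point, and
$$\frac n{100}\le D_p(P)\le(2n)^{1/p-1/2}\cdot\frac n{50}\le n^{1/p+1/2}.$$

We have $\delta_1(E)\ge n/400$. By Minkowski's theorem, $E$ is $(w,\ell)$-wide for $w=n/(400\sqrt\ell)$ once $n$ is large. So the rank of $P$ exceeds $\tau(E)\ge\gamma w^\alpha$. For large $n$ this is greater than $n^{\kappa(1/p+1/2)}\ge D_p(P)^\kappa$. The last claim follows because $p<4p/(p+2)$. ∎

Since $D_2\le D_p$ for $p<2$, Theorem 6 still gives the bound $D_p(P)^2+1$ in this range. The best exponent is therefore exactly $p$ for $p\ge2$. For $1\le p<2$ it lies between $4p/(p+2)$ and $2$, and we leave its value open.
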